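# The Unconstrained Regret Curve Determines the Minimax Regret of Conservative Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative agent must keep its cumulative value above a $1-\alpha$ fraction of a baseline's at all times. We give a formula for the minimax regret under this constraint in an arbitrary stochastic decision problem. Let $R(n)$ be the unconstrained minimax regret, and let the optimal values be of order $v$. For the worst baseline value, the conservative minimax regret is

$$R(T)+\sup_{n\ge1}\min\Big\{\frac{T\,R(n)}{n},\ \frac{R(n)^2}{\alpha v\,n}\Big\},$$

up to absolute constants and one additive confidence term, which is necessary for Gaussian bandits. Both directions are black-box reductions, and neither assumes a $\sqrt T$ rate. For $\sqrt T$ rates, our upper bound improves that of Yang et al. (2022) by replacing the baseline's value with the optimal value in the denominator. We deduce the rate for multi-armed bandits up to constants, a tight price of $SAH^2/\alpha$ for tabular MDPs up to logarithms, and the rate for Lipschitz bandits, where the price grows polynomially in $T$.

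## 1 Introduction

We consider bandits and episodic reinforcement learning (RL) in which the agent has a baseline policy of known value $\mu$. It wants low regret against the optimal value $V^\star=\mu+\Delta_0$. At every time, its average value so far must be at least $(1-\alpha)\mu$. This models a running service whose operator tolerates only a small relative loss while alternatives are tested (Wu et al., 2016).

Yang et al. (2022) proposed to derive the cost of this constraint from unconstrained regret bounds. From a learner with regret $\widetilde O(C\sqrt T)$ and suitable lower confidence bounds, they obtain conservative regret

$$\widetilde O\Big(C\sqrt T+\frac{C^2\Delta_0}{\alpha\mu(\alpha\mu+\Delta_0)}\Big).\tag{1}$$

They also state a black-box lower bound of the same form.

Three things are left unresolved. The reductions cover only $\sqrt T$ rates. The upper bound is loose when the baseline is weak. Finally, the lower bound cannot hold for every prescribed baseline value and gap (Appendix D). It is therefore unclear whether unconstrained regret determines conservative regret at all.

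### 1.1 Our Contributions

We show that it does, provided one uses the whole regret curve and takes the worst baseline value (Theorem 1).

**Lower Bounds.** We build an unconstrained learner from conservative algorithms for different baseline values. The resulting lower bound applies to every problem and every kind of feedback, and it loses only an absolute constant.

**Upper Bounds.** We give a matching reduction with the following properties.

- It needs only fixed-horizon bounds on expected regret, of any shape. It uses neither $\Delta_0$ nor confidence bounds supplied by the learner.
- No logarithm multiplies the learner's regret or the complexity of the problem.
- The factor $1/(\alpha\mu)$ in (1) becomes $1/(\alpha V^\star)$.

| Setting | Earlier upper bound | This paper |
|---|---|---|
| Learner with regret $C\sqrt T$ | Equation (1) | $\widetilde O\big(C\sqrt T+\frac{C^2\Delta_0}{\alpha V^\star(\alpha\mu+\Delta_0)}\big)$ |
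| $A$-armed bandits | $O\big(\sqrt{ATL}+\frac{AL}{\alpha\mu}\big)$ | $\Theta\big(\sqrt{AT}+\frac{A+\log(1/\delta)}{\alpha v}\big)$ |
| Tabular MDPs | $\widetilde O\big(\sqrt{SAH^3T}+\frac{SAH^3}{\alpha\mu}\big)$ | $\widetilde\Theta\big(\sqrt{SAH^2vT}+\frac{SAH^2}{\alpha}\big)$ |
| Lipschitz bandits on $[0,1]^d$ | not covered by (1) | $\Theta\big(T^{\frac{d+1}{d+2}}+T^{\frac d{d+1}}\alpha^{-\frac1{d+1}}+\frac{\log(1/\delta)}\alpha\big)$ |

*Table 1. The failure probability is $\delta$, and $L\asymp\log(A\log T/\delta)$. The first row takes $C$ to be at least the noise level. In the other rows, our rates are for $V^\star\in[v/2,v]$ and the worst baseline value, and are capped at $vT$. The earlier bandit bound is from Wu et al. (2016), and the others are from Yang et al. (2022).*

### 1.2 Main Difficulties and Technique Overview

#### 1.2.1 Lower Bounds

Yang et al. observed that deleting the baseline rounds of a conservative algorithm leaves an unconstrained learner. That learner is only guaranteed to be about as good as the baseline. To conclude that it has low regret, we need $\mu$ just below $V^\star$, and $V^\star$ varies with the instance.

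We use **the conservative algorithm itself as a test of $V^\star$**. If the baseline is too weak, low regret forces the algorithm to abandon it. If the baseline is too strong, the constraint forces the algorithm to keep playing it. A noisy binary search over simulated baselines then locates $V^\star$. The costs of its stages form a geometric series, so no logarithm is lost.

#### 1.2.2 Upper Bounds

A learner with small expected regret may occasionally lose a great deal. Repaying such a loss with baseline rounds multiplies it by $\Delta_0/(\alpha\mu)$.

We therefore **finance the learner through a second process, the earner**. The earner repeatedly restarts a short-horizon learner and gains budget at a rate of order $\alpha\mu+\Delta_0$. The baseline pays only the deposits needed to try out earners.

### 1.3 Related Work

Wu et al. (2016) introduced conservative bandits and proved a lower bound of order $\sqrt{AT}+A/(\alpha\mu)$. They also proposed collecting a budget before learning, and pausing a learner whenever it is unsafe. Later papers treat linear bandits (Kazerouni et al., 2017; Garcelon et al., 2020a), tabular MDPs (Garcelon et al., 2020b), nonlinear contextual bandits (Deb et al., 2025) and dueling bandits (Deb et al., 2026). The closest work is Yang et al. (2022), whose budget viewpoint we adopt. Additive constraints on regret to a baseline are studied by Even-Dar et al. (2008), Lattimore (2015) and Hu et al. (2026).

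Several of our tools have earlier sources. Garcelon et al. (2020a) certify the constraint by a martingale bound on observed rewards. Noisy binary search is classical (Feige et al., 1994; Karp and Kleinberg, 2007). Our earner resembles the satisficing scheme of Feng et al. (2025), which calls a regret minimizer at growing horizons and monitors performance against a threshold.

## 2 Preliminaries

**Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $z_+=\max\{z,0\}$.

**Decision problems.** A problem $\mathfrak P$ consists of a policy set $\Pi$ and a set of instances. Playing $\pi$ produces fresh feedback whose law depends only on $\pi$ and the instance. The feedback includes a return $Y$ with mean $V^\pi\in[0,v]$, where $v$ is known. Let $U=\sup_{\pi\in\Pi}V^\pi$. In a bandit, a policy is an arm. In an MDP, a round is an episode and the feedback is its trajectory.

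**Baseline.** For $\mu\in(0,v]$, the problem $\mathfrak P_\mu$ has an additional policy $\pi_0$ that returns the known value $\mu$ and reveals nothing else. This is the model in Appendix A of Yang et al. (2022). Our algorithms work equally well when $\pi_0$ is an ordinary member of $\Pi$. Put

$$V^\star=\max\{U,\mu\},\qquad \Delta_0=V^\star-\mu,\qquad \mathrm{Reg}_T=\sum_{t\le T}(V^\star-V^{\pi_t}).$$

The next assumption is used only for upper bounds.

**Assumption 1.** For a known $\sigma\ge v$, every return satisfies $\mathbb E e^{\lambda(Y-V^\pi)}\le e^{\lambda^2\sigma^2/2}$ whenever $|\lambda|\le v/\sigma^2$.

This covers sub-Gaussian noise. It also covers returns in $[0,H]$, with $v\le H$ and $\sigma^2=2Hv$. Indeed, their variance is at most $Hv$, and $e^z\le1+z+z^2$ for $|z|\le1$.

## 3 General Framework for Conservative Exploration

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2]$. Define the threshold and the largest gain over it by

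$$\theta=(1-\alpha)\mu,\qquad g=V^\star-\theta=\alpha\mu+\Delta_0=\alpha V^\star+(1-\alpha)\Delta_0.\tag{2}$$

A possibly randomized algorithm for $\mathfrak P_\mu$ is *conservative* if, on every instance,

$$\mathbb P\Big(\sum_{l\le t}V^{\pi_l}\ge\theta t\ \text{ for all }t\le T\Big)\ge1-\delta .$$

**Definition 1.** The *regret curve* and the *conservative minimax regret* of $\mathfrak P$ are

$$R(n)=\sup_{\mu}\ \inf_{\mathfrak A}\ \sup_{\text{instances}}\mathbb E\,\mathrm{Reg}_n,\qquad R^{c}(T)=\sup_{\mu}\ \inf_{\mathfrak A\text{ conservative}}\ \sup_{\text{instances}}\mathbb E\,\mathrm{Reg}_T .$$

The curve is nondecreasing, at most $vn$, and subadditive because a learner can be restarted. Also $R^c(T)\ge R(T)$. Set

$$\Psi(T)=R(T)+\sup_{n\ge1}\min\Big\{\frac{T\,R(n)}n,\ \frac{R(n)^2}{\alpha v\,n}\Big\}.$$

**Theorem 1 (Minimax regret of conservative exploration).** Let $\delta\le\min\{\alpha,1/16\}$. For every problem $\mathfrak P$ and every $T$,

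$$R^c(T)\gtrsim\Psi(T).$$

If Assumption 1 holds and every instance has $U\ge v/2$, then

$$R^c(T)\lesssim\Psi(T)+\min\Big\{vT,\ \frac{\sigma^2\log(1/\delta)}{\alpha v}\Big\}.$$

To interpret $\Psi$, consider a baseline with gap about $R(n)/n$. Learning to beat it consumes a budget of about $R(n)$. Collecting that budget takes $R(n)/(\alpha v)$ baseline rounds, unless the horizon ends first. Each of those rounds costs the gap.

**Examples.** Assume $\delta\le\alpha\le1/16$. The following are proved in Appendix A.

**Corollary 1.** Consider $A\ge2$ unit-variance Gaussian arms with means in $[0,v]$, where $v\le1$ and $U\ge v/2$. Then

$$R^c(T)\asymp\min\Big\{vT,\ \sqrt{AT}+\frac{A+\log(1/\delta)}{\alpha v}\Big\}.$$

**Corollary 2.** Consider time-inhomogeneous MDPs with $S\ge6$ states, $A\ge2$ actions, horizon $H\ge4\log_2S$ and rewards in $[0,1]$. Let $U\in[v/2,v]$ with $v\le H/16$. Up to logarithms in $S,A,H,T$ and $1/\delta$,

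$$R^c(T)=\widetilde\Theta\Big(\min\Big\{vT,\ \sqrt{SAH^2vT}+\frac{SAH^2}\alpha\Big\}\Big).$$

The upper bound holds for all $v\le H$.

**Corollary 3.** Consider bandits with unit Gaussian noise and a mean function $[0,1]^d\to[0,1]$ that is 1-Lipschitz in the sup norm, with $U\ge1/2$. With constants depending on $d$,

$$R^c(T)=\Theta\Big(\min\Big\{T,\ T^{\frac{d+1}{d+2}}+T^{\frac d{d+1}}\alpha^{-\frac1{d+1}}+\frac{\log(1/\delta)}\alpha\Big\}\Big).$$

## 4 Regret Lower Bound for Conservative Exploration

The lower half of Theorem 1 follows from a reduction that turns conservative algorithms into an unconstrained learner.

**Theorem 2.** Let $\delta\le1/16$. For every problem and every $n\le T/2$,

$$R(n)\lesssim\sqrt{\alpha v\,R^c(T)\,n}+n\Big(\alpha v+\delta v+\frac{R^c(T)}T\Big).$$

**Proof Sketch.** Write $Q=R^c(T)$. Simulate a conservative algorithm with an imaginary baseline of value $u$, and allow it about $Q/x$ baseline rounds. These rounds are free, since we can supply their feedback ourselves.

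If $U\ge u+x$, the allowance rarely runs out. If $U\le u-x$, it runs out within about $\alpha vQ/x^2$ real rounds. In both cases, the real rounds fall short of the threshold by only about $\alpha vQ/x$ in total.

A binary search with this test locates $V^\star$ to accuracy $x$ at regret $O(\alpha vQ/x)$. Simulating a baseline just below the estimate then gives regret $O(x)$ per round. Optimizing $x$ yields the bound. Appendix B has the full proof.

The same simulation gives a bound for a prescribed baseline, under a hypothesis specific to that baseline.

**Proposition 3.** Let $\delta\le\alpha$, and suppose every instance has $U=\mu+\Delta_0>\mu$. Let $R^\circ$ be the minimax regret of $\mathfrak P$ with no baseline. Every conservative algorithm for $\mathfrak P_\mu$ has worst-case expected regret at least

$$\frac{\Delta_0}4\min\Big\{T,\ \max_{n\le T/2}\frac{R^\circ(n)-3gn}{\alpha\mu}\Big\}.$$

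The confidence term in Theorem 1 cannot be removed.

**Proposition 4.** Let $\delta\le\alpha\le1/16$ and $\sigma\ge v$. Suppose the feedback is the return alone. Suppose also that $\mathfrak P$ contains an instance where all returns are $\mathcal N(v,\sigma^2)$ and one where all are $\mathcal N(v/2,\sigma^2)$. Then

$$R^c(T)\gtrsim\min\{vT,\ \sigma^2\log(1/\delta)/(\alpha v)\}.$$

For every Gaussian bandit class containing these two constant functions, the two sides of Theorem 1 therefore determine $R^c(T)$ up to an absolute constant.

## 5 Upper Bounds

### 5.1 The Deposit-and-Earn Algorithm

The algorithm receives learners $\mathfrak L_n$, $n\ge1$, for $\mathfrak P_\mu$, with known bounds $\mathbb E\,\mathrm{Reg}_n(\mathfrak L_n)\le\rho(n)$. It also receives an arbitrary *main learner* $\mathfrak L$, for example $\mathfrak L_T$. The role of $C^2$ in (1) is taken by

$$\Gamma(y)=\sup\{\rho(n)^2/n:\ \rho(n)>yn\},\qquad\sup\emptyset=0 .$$

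For $0<x\le v$, define the nonincreasing functions

$$\ell(x)=\log\frac{8(1+\log_2(v/x))^2}\delta,\qquad K(x)=2^{10}\,\Gamma(x/64)+2\sigma^2\ell(x).$$

If $K(v)=\infty$, the algorithm always plays $\pi_0$.

**Phases.** Phase $j$ uses a guess $x_j$ for $g$ and a complexity guess $K_j$. Start from $(x_0,K_0)=(v,K(v))$ and set

$$(x_{j+1},K_{j+1})=\begin{cases}(x_j/2,\ K_j)&\text{if }K(x_j/2)\le K_j,\\ (x_j,\ 2K_j)&\text{otherwise.}\end{cases}$$

Define a tolerance, a deposit and a run length by

$$b_j=\frac{K_j}{x_j},\qquad q_j=\frac{16\,\theta\, b_j}{4\theta+x_j},\qquad n_j=\min\{n:\rho(n)\le x_jn/64\}.$$

*Earner $j$* runs fresh copies of $\mathfrak L_{n_j}$ one after another.

**Accounts.** Let $t_j$ count the rounds played so far by earner $j$. Let $\widehat Y_s$ be the sum of the first $s$ returns of $\mathfrak L$. The *credit* and the *debt* are

$$\mathcal C=\sum_j\Big(\frac{x_jt_j}4-4b_j\Big)_+,\qquad D_s=\theta(s+1)-\widehat Y_s+w(s),$$

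where

$$w(s)=\min_{x\in\{v,\,v/2,\,v/4,\dots\}}\Big(\frac{xs}4+\frac{2\sigma^2\ell(x)}x\Big).$$

> **Algorithm 1: Deposit-and-Earn**
>
> Start with $j=s=0$. In each round, take the first action that applies.
>
> 1. If $\mathcal C\ge D_s$, play the next policy of $\mathfrak L$ and increase $s$.
> 2. If phase $j$ has had fewer than $q_j/(\alpha\mu)$ deposit rounds, play $\pi_0$ as a deposit round.
> 3. Play the next policy of earner $j$ and increase $t_j$. If its sum of $Y-\theta$ is now below $x_jt_j/2-2b_j$, move to phase $j+1$.
>
> Each learner sees only the feedback from its own rounds.

**Theorem 5.** Under Assumption 1, Algorithm 1 is conservative. On every instance,

$$\mathbb E\,\mathrm{Reg}_T\lesssim\mathbb E\,\mathrm{Reg}_T(\mathfrak L)+\frac{\Gamma(g/128)+\sigma^2\ell(g/2)}{\alpha V^\star}.$$

If $\rho(n)=C\sqrt n$, then $\Gamma\le C^2$. The additive term does not depend on $T$, and $\mathfrak L$ is arbitrary. Hence a gap-dependent logarithmic bound for $\mathfrak L$ is preserved up to a constant factor. The algorithm is also model-free whenever its learners are. These are the two extensions raised in the conclusion of Yang et al. (2022).

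### 5.2 High-Probability Regret

The improvement from $\mu$ to $V^\star$ also holds in the high-probability form of (1). For this a simpler rule suffices. After $s$ rounds of $\mathfrak L$ and $m$ baseline rounds, play $\mathfrak L$ if

$$\alpha\mu m+(\widehat Y_s-w(s))_+\ge\theta(s+1),\tag{3}$$

and play $\pi_0$ otherwise.

**Theorem 6.** Under Assumption 1, rule (3) is conservative. Suppose that, with probability at least $1-\delta$, $\mathrm{Reg}_s(\mathfrak L)\le C\sqrt s$ for all $s\le T$. Then, with probability at least $1-2\delta$,

$$\mathrm{Reg}_T\le C\sqrt T+\frac{5\,(C^2+8\sigma^2\ell(g/2))\,\Delta_0}{\alpha V^\star(\alpha\mu+\Delta_0)} .$$

Both theorems are proved in Appendix C.

## 6 Conclusion

For the worst baseline value, conservative minimax regret is determined by the unconstrained regret curve, apart from the cost of certifying the constraint. The whole curve matters. A burn-in term that is negligible in $R(T)$ can dominate $\Psi(T)$ when $\alpha$ is small. For low-rank MDPs, this reduces the conservative question to the unconstrained one at all horizons, which we do not settle here.

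Our lower bounds use a baseline that reveals nothing about the instance. Finding the corresponding formula for informative baselines remains open.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- S. Bubeck, G. Stoltz and J. Y. Yu. Lipschitz bandits without the Lipschitz constant. ALT, 2011.
- R. Deb, M. Ghavamzadeh and A. Banerjee. Conservative contextual bandits: beyond linear representations. ICLR, 2025.
- R. Deb, M. Ghavamzadeh and A. Banerjee. Conservative dueling bandits: preference learning under baseline constraints. arXiv:2610.36708, 2026.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.
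- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
- Q. Feng, T. Ma and R. Zhu. Satisficing regret minimization in bandits. ICLR, 2025.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric and M. Pirotta. Improved algorithms for conservative exploration in bandits. AAAI, 2020a.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric and M. Pirotta. Conservative exploration in reinforcement learning. AISTATS, 2020b.
- T. Hu, L. Cai and E.-V. Vlatakis-Gkaragkounis. Three worlds for the price of a logarithm. arXiv:2610.36245, 2026.
- R. Karp and R. Kleinberg. Noisy binary search and its applications. SODA, 2007.
- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy. Conservative contextual linear bandits. NeurIPS, 2017.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NeurIPS, 2004.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
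- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. ICML, 2016.
- Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang and S. S. Du. A reduction-based framework for conservative bandits and reinforcement learning. ICLR, 2022.
- Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024; arXiv:2307.13586.

## A Bounds for Non-Conservative Exploration

We use two published upper bounds.

- With $k$ arms, 1-sub-Gaussian noise and gaps at most 1, MOSS has expected regret at most $39\sqrt{kn}+k$ (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1).
- In tabular MDPs, MVP has expected regret $O(\min\{\sqrt{SAH^2V^\star n},V^\star n\}\log^5(SAHn))$ (Zhang et al., 2024, Theorem 2).

The baseline can be represented by one extra arm, or by one extra state and action. Both bounds therefore apply to $\mathfrak P_\mu$. For lower bounds we use the argument of Auer et al. (2002).

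**Lemma 7.** Suppose each round tries at most one of $N\ge2$ arms. Suppose instance $i$ differs from a null instance only when arm $i$ is tried, and that the divergence $\mathrm{KL}(\text{null}\,\|\,i)$ is at most $\kappa$ per try. Suppose its expected regret is at least $\eta$ times the expected number of other rounds. If $n\kappa\le N/8$, every algorithm has expected regret at least $\eta n/4$ on some instance $i$.

*Proof.* Let $\tau_i$ count the tries of arm $i$. Pinsker's inequality gives $\mathbb E_i\tau_i\le\mathbb E_0\tau_i+n\sqrt{\kappa\,\mathbb E_0\tau_i/2}$. The average over $i$ is at most $n/N+n\sqrt{\kappa n/(2N)}\le3n/4$. ∎

In all three constructions below, the null policies and the baseline have value $v/2$.

**Proof of Corollary 1.** Raise one mean by $\eta=\min\{v/2,\sqrt{A/(4n)}\}$. Lemma 7 and MOSS give $R(n)\asymp\min\{vn,\sqrt{An}\}$. The supremum in $\Psi$ is then of order $\min\{vT,A/(\alpha v)\}$, and $n=\lceil A/v^2\rceil$ attains this order. Apply Theorem 1 and Proposition 4. ∎

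**Proof of Corollary 2.** We use the layout of Domingues et al. (2021). Let $G=\lfloor H/4\rfloor$, so $G\ge2v$. The agent leaves a waiting state at one of the first $G$ steps, descends a binary tree with $\Theta(S)$ leaves, and picks an action at the leaf. This gives $N\asymp SAH$ arms.

An arm leads to an absorbing good state with probability $v/(2G)$, and otherwise to an absorbing state with no reward. The good state pays 1 in each of the last $G$ steps. Raise the success probability of one arm by $\eta/G$, where $\eta\le v/2$. Then $\kappa\le4\eta^2/(Gv)$, and Lemma 7 gives

$$R(n)\gtrsim\min\{vn,\sqrt{SAH^2vn}\}.$$

MVP matches this up to logarithms. By (4) below, only $n\le T$ matters for the upper bound on $\Psi$. For the lower bound take $n=\lceil SAH^2/v\rceil$. The confidence term is at most $2H\log(1/\delta)/\alpha$. ∎

**Proof of Corollary 3.** The curve is known (Kleinberg, 2004; Bubeck et al., 2011), and we recall the argument. Divide the cube into $k^d$ cells, with $k=\max\{2,\lceil n^{1/(d+2)}\rceil\}$. Run MOSS on the cell centers for the upper bound. Apply Lemma 7 to bumps of height $1/(2k)$ for the lower bound. This gives $R(n)=\Theta(n^{(d+1)/(d+2)})$.

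The supremum in $\Psi$ therefore has the order of

$$\sup_{n\ge1}\min\{Tn^{-1/(d+2)},\ n^{d/(d+2)}/\alpha\}\asymp T\min\{1,(\alpha T)^{-1/(d+1)}\}.$$

Apply Theorem 1 and Proposition 4. ∎

## B Detailed Proofs of the Lower Bounds

### B.1 Simulating a Baseline

Let $\mathfrak A_u$ be conservative for $\mathfrak P_u$, with expected regret at most $Q$ on every instance. For reals $m,k>0$ with $m+k<T$, define the procedure $\mathrm{Sim}(u,m,k)$ as follows.

Run a fresh copy of $\mathfrak A_u$. Answer its baseline requests with the return $u$, using no real round. Play its other requests in the real instance. Stop, without serving the request, at the first of these events:

- the $(\lfloor m\rfloor+1)$-th baseline request, in which case output *low*;
- the $(\lfloor k\rfloor+1)$-th non-baseline request, in which case output *high*.

There are at most $T$ requests. Let $W\ge0$ be the maximum of $\sum((1-\alpha)u-V^\pi)$ over all prefixes of the real rounds.

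**Lemma 8.**

1. $\mathbb EW\le\alpha um+\delta uk$.
2. If $U>u$, then $\mathbb P(\text{low})\le Q/(m(U-u))$.
3. If $k((1-\alpha)u-U)\ge\alpha um$, then $\mathbb P(\text{high})\le\delta$.

*Proof.* The requests, including the last one, have the law of an initial segment of a true run of $\mathfrak A_u$.

For part 1, the baseline rounds served supply a surplus of at most $\alpha um$. Thus $W\le\alpha um$ when the constraint holds, and $W\le uk$ always.

For part 2, the output *low* implies that the true run has regret greater than $m(U-u)$. Apply Markov's inequality.

For part 3, the output *high* implies more than $k$ non-baseline rounds and at most $m$ baseline rounds in the true run. The deficit then exceeds $\alpha um$, so the constraint is violated. ∎

### B.2 Proof of Theorem 2

Fix $Q>R^c(T)$. For each $u\in(0,v]$, choose $\mathfrak A_u$ as above. Fix $\mu$ and $n\le T/2$. We construct an unconstrained learner for $\mathfrak P_\mu$, and $V^\star=\max\{U,\mu\}$ throughout. The learner may use more than $n$ real rounds, since truncating it only lowers its regret.

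Put

$$\varepsilon=\alpha v,\qquad x_*=\sqrt{\varepsilon Q/n}+4\varepsilon+\delta v+128Q/T .$$

It suffices to obtain expected regret $O(nx_*)$. This is trivial if $x_*\ge v/2$. Otherwise let $x_j=(v/2)(3/4)^j$, and let $J$ be the last index with $x_J\ge x_*$. Then $x_J<4x_*/3$. For $j\le J$, set

$$m_j=32Q/x_j\le T/4,\qquad k_j=4\varepsilon m_j/x_j\le m_j .$$

**Step 1: the search.** Start from $u_0=v/2$. At stage $j<J$, answer *high* immediately if $u_j\le\mu$. Otherwise take the majority output of $J-j$ independent runs of $\mathrm{Sim}(u_j,m_j,k_j)$, breaking ties arbitrarily. Set $u_{j+1}=u_j+x_j/4$ after *high*, and $u_{j+1}=u_j-x_j/4$ after *low*.

Call *low* wrong if $V^\star\ge u_j+x_j/2$, and call *high* wrong if $V^\star\le u_j-x_j/2$. An immediate answer is never wrong. For $u_j>\mu$ there are two cases to check.

- If $V^\star\ge u_j+x_j/2$, then $U=V^\star$. By Lemma 8(2), a run outputs *low* with probability at most $1/16$.
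- If $V^\star\le u_j-x_j/2$, then $(1-\alpha)u_j-U\ge x_j/2-\varepsilon\ge x_j/4$. By Lemma 8(3), a run outputs *high* with probability at most $1/16$.

Hence stage $j$ is wrong with probability at most $2^{J-j}16^{-(J-j)/2}=2^{-(J-j)}$.

The intervals $I_j=[u_j-x_j,u_j+x_j]$ are nested, and $I_0=[0,v]$. If no stage before $j$ is wrong, then $V^\star\in I_j$. If the first wrong stage is $i<j$, then $V^\star$ and $u_j$ both lie in $I_i$. Therefore, for all $j\le J$,

$$\mathbb E|u_j-V^\star|\le x_j+\sum_{i<j}2x_i\,2^{-(j-i)}\le x_j\Big(1+2\sum_{r\ge1}(2/3)^r\Big)=5x_j .$$

**Step 2: regret of the search.** One run at stage $j$ has regret at most $k_j(|V^\star-u_j|+\varepsilon)+W$. By Step 1 and Lemma 8(1), its expectation is at most

$$k_j(5x_j+\varepsilon+\delta v)+\varepsilon m_j\le7k_jx_j=896\,\varepsilon Q/x_j .$$

Since $x_J^2\ge\varepsilon Q/n$, the whole search has expected regret at most

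$$896\,\frac{\varepsilon Q}{x_J}\sum_{r\ge1}r(3/4)^r\lesssim nx_J .$$

**Step 3: using the estimate.** Write $x=x_J$ and $z_l=u_J-lx$. For $l=0,1,\dots$, proceed as follows. If $z_l\le\mu$, play the real baseline $n$ times and stop. Otherwise run $\mathrm{Sim}(z_l,m_J,n)$, and stop if it outputs *high*. This is allowed because $m_J+n<T$. In either case, at least $n$ real rounds have been played on stopping.

Let $\Lambda$ be the last index used. The first index with $z_l\le V^\star-x/2$ is at most $|u_J-V^\star|/x+3/2$. From that index on, each step stops with probability at least $15/16$, by Lemma 8(2). Thus

$$\mathbb E\Lambda\le5+\tfrac32+\tfrac1{15}\le7 .$$

Let $W_l$ be the variable $W$ of step $l$, with $W_l=0$ if that step plays the real baseline. The first $n$ real rounds of Step 3 have regret at most

$$n\big(|V^\star-u_J|+\Lambda x+\varepsilon\big)+\sum_{l\le\Lambda}W_l .$$

Whether step $l$ takes place is decided before it starts. By Lemma 8(1), the expectation of this expression is therefore at most

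$$n(12x+\varepsilon)+8(\varepsilon m_J+\delta vn)\lesssim nx .$$

Steps 2 and 3 give expected regret $O(nx_*)$ for every instance and every $\mu$. Let $Q\downarrow R^c(T)$. ∎

### B.3 The Lower Bound in Theorem 1

Write $Q=R^c(T)$, so $Q\ge R(T)$. For $n>T/2$, subadditivity gives

$$\frac{TR(n)}n\le\frac Tn\Big\lceil\frac nT\Big\rceil R(T)\le2R(T).\tag{4}$$

For $n\le T/2$, Theorem 2 and $\delta\le\alpha$ imply at least one of the following.

- $R(n)\lesssim\sqrt{\alpha vQn}$. Then $R(n)^2/(\alpha vn)\lesssim Q$.
- $R(n)\lesssim nQ/T$. Then $TR(n)/n\lesssim Q$.
- $R(n)\lesssim\alpha vn$. Then $R(n)^2/(\alpha vn)\lesssim R(n)\le Q$.

Every term of $\Psi(T)$ is therefore $O(Q)$. ∎

### B.4 Proof of Proposition 3

Let $Q>0$ bound the worst-case expected regret, and suppose $Q<\Delta_0T/4$. Put $m=2Q/\Delta_0<T/2$. Repeat $\mathrm{Sim}(\mu,m,n)$ until it outputs *high*. By Lemma 8(2), this takes at most two runs in expectation.

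The first $n$ real rounds form a learner that uses no baseline. By Lemma 8(1) and $\delta\mu\le g$,

$$R^\circ(n)\le gn+2(\alpha\mu m+\delta\mu n)\le3gn+4\alpha\mu Q/\Delta_0 .$$

Rearranging proves the claim. ∎

### B.5 Proof of Proposition 4

Take $\mu=7v/8$, so that $\theta\ge3v/4$. Let

$$t=\min\{T,\lfloor\sigma^2\log(1/\delta)/(4\alpha v^2)\rfloor\}\ge1 .$$

Let $\mathcal E$ be the event that more than $4\alpha t$ of the first $t$ rounds are non-baseline rounds. On the instance with mean $v/2$, each such round has deficit at least $v/4$. There $\mathcal E$ violates the constraint, so it has probability at most $\delta$.

The event $\mathcal E$ depends only on the algorithm's randomness and the first $\lfloor4\alpha t\rfloor$ non-baseline returns. The KL divergence between their laws on the two instances is at most

$$\frac{\alpha tv^2}{2\sigma^2}\le\frac18\log\frac1\delta .$$

If $\mathcal E$ had probability at least $1/2$ on the instance with mean $v$, data processing would make this divergence at least $\frac12\log\frac1{4\delta}\ge\frac14\log\frac1\delta$. Hence on that instance, with probability at least $1/2$, at least $3t/4$ rounds use the baseline. Each of them costs $v/8$. ∎

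## C Detailed Proofs of the Upper Bounds

We use two standard maximal inequalities.

**Lemma 9.**

1. Let $M_t$ be the sum of $Y-V^\pi$ over the first $t$ rounds of any algorithm. For $0<x\le v$, let $Z=\sup_{t\ge0}(M_t-xt/4)$. Then $\mathbb P(Z>z)\le e^{-xz/(2\sigma^2)}$ and $\mathbb EZ\le2\sigma^2/x$. The same holds for $-M_t$.
2. For i.i.d. $X_i\ge0$ and $a>0$, we have $\mathbb P(\sup_k\frac1k\sum_{i\le k}X_i>a)\le\mathbb EX_1/a$.

*Proof.* With $\lambda=x/(2\sigma^2)$, Assumption 1 makes $\exp(\lambda(M_t-xt/4))$ a supermartingale. Ville's inequality gives part 1. Part 2 is Doob's inequality for the reverse martingale of sample means. ∎

### C.1 Proof of Theorem 5

**Step 1: the schedule.** By construction, $K_j\ge K(x_j)$ and $b_{j+1}=2b_j$. Put $y=x_j/64$. Since $\Gamma(y)<\infty$, the number $n_j$ exists. Its minimality gives $y^2(n_j-1)\le\Gamma(y)$, so

$$x_j^2n_j/4\le2^{10}\Gamma(y)+x_j^2/4\le K_j .$$

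Using also $\sigma\ge v\ge x_j$ and $\ell\ge1$, we obtain

$$b_j\ge\max\Big\{\frac{x_jn_j}4,\ \frac{2\sigma^2\ell(x_j)}{x_j},\ 2v\Big\}.\tag{5}$$

Each learner sees only its own feedback. We may therefore generate in advance independent streams: a $T$-round run of $\mathfrak L$, and an infinite run of each earner. Algorithm 1 only interleaves these streams. Let $Z_j$ be the variable of Lemma 9(1) for stream $j$, with $x=x_j$.

Let $G_j$ be the sum of $V^\pi-\theta$ over the $t_j$ rounds played by earner $j$. If $t_j\ge1$, the phase had not ended after $t_j-1$ rounds. The last round loses at most $\theta$. Hence

$$G_j\ge\frac{x_j(t_j-1)}2-2b_j-\Big(\frac{x_j(t_j-1)}4+Z_j\Big)-\theta\ge\frac{x_jt_j}4-3b_j-Z_j .\tag{6}$$

The final bound also holds when $t_j=0$.

**Step 2: the constraint.** Let $\mathcal G$ be the event that $Z_j\le b_j$ for all $j$ and that the noise sum of $\mathfrak L$ satisfies $M_s\le w(s)$ for all $s$.

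Consider the phases with $x_j=v2^{-i}$, and write $\ell_i=\ell(v2^{-i})$. Their values $K_j$ start from at least $2\sigma^2\ell_i$ and double. By Lemma 9(1),

$$\mathbb P(\mathcal G^c)\le\sum_{i\ge0}\Big(e^{-\ell_i}+\sum_{r\ge0}e^{-2^r\ell_i}\Big)\le3\sum_{i\ge0}\frac{\delta}{8(i+1)^2}<\delta .$$

On $\mathcal G$, inequality (6) and the nonnegativity of values give

$$G_j\ge\max\Big\{-\theta t_j,\ \frac{x_jt_j}4-4b_j\Big\}\ge-q_j+\Big(\frac{x_jt_j}4-4b_j\Big)_+ .$$

The second inequality holds because the two lines cross at height $-q_j$. Before earner $j$ starts, its deposit rounds have supplied a surplus of at least $q_j$. So at every time, the deposit and earner rounds together have surplus at least $\mathcal C$.

The first $s+1$ rounds of $\mathfrak L$ have surplus at least $\widehat Y_s-w(s)-\theta(s+1)=-D_s$. The last of them is played only when $\mathcal C\ge D_s$, and $\mathcal C$ never decreases. The total surplus is therefore always nonnegative on $\mathcal G$.

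**Step 3: the number of phases.** Assume $K(g/2)<\infty$, since otherwise the regret bound is vacuous. Let $j^*$ be the first index with $x_{j^*}\le g$. It exists, and $x_{j^*}>g/2$. A doubling at a step $j<j^*$ occurs only when $K_j<K(x_j/2)\le K(g/2)$. Hence $K_{j^*}\le2K(g/2)$, and

$$b^*:=b_{j^*}\le4K(g/2)/g .\tag{7}$$

Fix $j\ge j^*$. The regrets of successive copies of $\mathfrak L_{n_j}$ are i.i.d. and nonnegative, with mean at most $x_jn_j/64$. By Lemma 9(2) and (5), with probability at least $15/16$, the regret of the first $t$ rounds of stream $j$ is at most

$$\lceil t/n_j\rceil\,x_jn_j/4\le x_jt/4+b_j\qquad\text{for all }t .$$

By Lemma 9(1), with probability at least $15/16$, its noise sum is at least $-x_jt/4-b_j$ for all $t$. When both events hold, its sum of $Y-\theta$ is always at least

$$gt-x_jt/2-2b_j\ge x_jt/2-2b_j ,$$

so the phase never ends.

Let $J$ be the first stream that never triggers the ending rule, and put $F=2^{(J-j^*)_+}$. No phase after $J$ is used. Independence gives $\mathbb P(J\ge j^*+r)\le8^{-r}$. Each step of the schedule doubles $b_j$ and at most halves $x_j$. Thus

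$$\mathbb EF\le\mathbb EF^2\le2,\qquad\sum_{j\le J}b_j\le2Fb^*,\qquad x_j\ge\frac g{2F}\quad(j\le J).\tag{8}$$

**Step 4: regret of the earners.** Let $D=\max_{s<T}D_s$, which is positive. We have

$$D_s=\theta-gs+\mathrm{Reg}_s(\mathfrak L)-M_s+w(s),\qquad w(s)\le x_{j^*}s/4+b^* .$$

Applying Lemma 9(1) to $-M_s$ with $x=x_{j^*}\le g$, and using (5), gives

$$\mathbb ED\le\mathbb E\,\mathrm{Reg}_T(\mathfrak L)+3b^* .$$

An earner is played only when $\mathcal C<D$, and one round raises $\mathcal C$ by at most $v$. So $\mathcal C\le D+v$ at the end. By the definition of $\mathcal C$ and (8),

$$g\sum_jt_j\le8F\,(D+v+8Fb^*).$$

By (6), the total regret of the earners is

$$g\sum_jt_j-\sum_jG_j\le8F(D+v+8Fb^*)+\sum_{j\le J}(3b_j+Z_j).$$

The variables $F$ and $D$ depend on different streams, so they are independent. Also, $Z_j$ is independent of the event $\{J\ge j\}$, and $\mathbb EZ_j\le b_j$. The expected regret of the earners is therefore $O(\mathbb E\,\mathrm{Reg}_T(\mathfrak L)+b^*)$.

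**Step 5: regret of the deposits.** For $j\le J$, (8) gives $4\theta+x_j\ge(\theta+g)/(2F)=V^\star/(2F)$. Since $\Delta_0\le b_j$, the deposit rounds cost at most

$$\Delta_0\sum_{j\le J}\Big(1+\frac{1-\alpha}\alpha\cdot\frac{16b_j}{4\theta+x_j}\Big)\le2Fb^*+64F^2b^*\frac{(1-\alpha)\Delta_0}{\alpha V^\star}.$$

The rounds of $\mathfrak L$ cost at most $\mathrm{Reg}_T(\mathfrak L)$. Summing the three contributions and using (2),

$$\mathbb E\,\mathrm{Reg}_T\lesssim\mathbb E\,\mathrm{Reg}_T(\mathfrak L)+b^*\Big(1+\frac{(1-\alpha)\Delta_0}{\alpha V^\star}\Big)=\mathbb E\,\mathrm{Reg}_T(\mathfrak L)+\frac{b^*g}{\alpha V^\star}.$$

Inequality (7) completes the proof. ∎

### C.2 The Upper Bound in Theorem 1

Fix $\mu$. By Definition 1, learners with $\rho(n)=R(n)+v$ exist. Take $\mathfrak L=\mathfrak L_T$. Since $g\ge\alpha v/2$ and $\delta\le\alpha$, we have $\ell(g/2)\lesssim\log(1/\delta)$.

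Every conservative algorithm satisfies $\mathbb E\,\mathrm{Reg}_T\le gT+\delta V^\star T\le2gT$. Together with Theorem 5 and $v\le\sigma^2/(\alpha v)$, this gives

$$\mathbb E\,\mathrm{Reg}_T\lesssim R(T)+\frac{\sigma^2\log(1/\delta)}{\alpha v}+\min\Big\{gT,\ \frac{\Gamma(g/128)}{\alpha v}\Big\}.$$

Consider any $n$ with $\rho(n)>gn/128$. If $R(n)\le v$, then $\rho(n)^2/n\le4\sigma^2$, which the confidence term absorbs. Otherwise $\rho(n)\le2R(n)$ and $g\le256R(n)/n$, so

$$\min\Big\{gT,\frac{\rho(n)^2}{\alpha vn}\Big\}\le256\min\Big\{\frac{TR(n)}n,\frac{R(n)^2}{\alpha vn}\Big\}\le256\,\Psi(T).$$

Take the supremum over these $n$, and recall that regret never exceeds $vT$. ∎

### C.3 Proof of Theorem 6

As in Step 2 above, $M_s\le w(s)$ for all $s$ with probability at least $1-\delta$. On that event, $(\widehat Y_s-w(s))_+$ is a lower bound on the total value of the learner's rounds. Rule (3) is therefore conservative.

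Choose $x=v2^{-i}\in(g/2,g]$. By Lemma 9(1), except with probability $\delta/8$, we have $-M_s\le xs/4+2\sigma^2\ell(x)/x$ for all $s$. The same expression bounds $w(s)$. Also $C\sqrt s\le gs/4+C^2/g$. So with probability at least $1-2\delta$, for all $s\le T$,

$$\widehat Y_s-w(s)\ge\theta s+gs/4-E,\qquad E:=\frac{C^2+8\sigma^2\ell(g/2)}g\ge V^\star .$$

On this event, the baseline is played only when

$$\alpha\mu m<\theta+\min\{\theta s,\ E-gs/4\}\le\theta+\frac{\theta E}{\theta+g/4}\le\theta\Big(1+\frac{4E}{V^\star}\Big).$$

It is therefore played at most $1+\frac{1-\alpha}\alpha(1+4E/V^\star)\le5E/(\alpha V^\star)$ times, at regret $\Delta_0$ each. The other rounds cost at most $C\sqrt T$. ∎

## D Comparison with the Lower Bound of Yang et al. (2022)

Their Theorem 1 assumes unconstrained regret at least $\xi\sqrt T$ for all large $T$. It concludes a conservative lower bound containing $\xi^2\Delta_0/(\alpha\mu g)$, and its proof takes $T\gtrsim\xi^2/(\alpha\mu g)$. If $\mu$ and $\Delta_0$ are prescribed, this conclusion fails at such horizons, as two examples show.

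First, take $\mu=\Delta_0=1/2$ and $A$ Gaussian arms with means in $[1/2,1]$, the best being 1. Lemma 7 gives $\xi\asymp\sqrt A$. Every algorithm is conservative on this class. At $T\asymp A/\alpha$, MOSS has regret $O(A/\sqrt\alpha)$, while the claimed bound is of order $A/\alpha$.

Second, allow all $A$-armed bandits with means in $[0,1]$, and consider instances with $V^\star=1$ and small $\mu$. At $T\asymp A/(\alpha\mu)$ and fixed $\delta$, Theorem 5 gives regret $O(A/\sqrt{\alpha\mu}+A/\alpha)$. The claimed bound is of order $A/(\alpha\mu)$.

Their argument uses the unconstrained lower bound at the short horizon $n\asymp\xi^2/g^2$, on instances with the prescribed gap. The hypothesis does not supply this. Proposition 3 makes the needed condition explicit and recovers their expression when it holds. Theorem 2 dispenses with the condition by searching over baseline values.
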